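\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Af}{\operatorname{Af}}
\newcommand{\avg}{\operatornamewithlimits{avg}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{A Square-Root Law for Topic Modeling\\ without Anchor Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well topics can be learned from co-occurrence data when there are no anchor words and the distribution of the topic proportions is arbitrary. Quality is measured by the excess log-loss on long held-out documents. For $T$ linearly independent topics, with $T$ and the dictionary large enough, the minimax excess loss given the exact co-occurrence statistics of $L$ tokens is $\Theta(\log(1+T/L^2))$. Thus co-occurrences of order $\sqrt T$ are necessary and sufficient. In the worst case, every method based on pairs of tokens loses a factor $T^{\Omega(1)}$ in perplexity, and for $L\le T^{1/2-\eps}$ the loss stays large even if the method returns $\exp(T^{\Omega(\eps)})$ topics. For a corpus of $D$ documents of length $L$, the lower bound holds with $L^2$ replaced by $L\min\{L,\log(DT)\}$. We match it for $3\le L\le T$, when the topics are well conditioned and $D$ exceeds a polynomial in the dictionary size. The results are statistical, and the estimators are not claimed to run in polynomial time.
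\end{abstract}

\section{Introduction}
\label{sec:intro}
Moment methods for topic modeling replace a corpus by a table that records how often tokens occur together. The size of the table does not grow with the corpus, and the table can be estimated from very short documents. The Full Dependence Mixture (FDM) method of Fisher, Kozdoba and Mannor \cite{fdm} is a direct example. It fits the matrix of token pairs in Kullback-Leibler divergence, assumes no parametric form for the topic proportions, and is evaluated by held-out likelihood, on data that include tweets of four to eight tokens.

The guarantee in \cite{fdm}, like those in \cite{agm,arora13}, requires every topic to have an anchor word, that is, a token which no other topic uses. Without this assumption pairs do not identify the topics. However, this does not say whether the fitted topics are any worse, since different sets of topics may describe new documents equally well. It also does not say whether triples, or any other fixed order, would be enough.

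In this paper we answer these questions up to constant factors, in the worst case over models with linearly independent topics. The rest of this section describes the problem, the results, and the ideas of the proofs.

\subsection{Problem Description}
Let $\mathcal X$ be a dictionary of $N$ tokens. A \emph{$T$-topic model} consists of distributions $\mu_1,\dots,\mu_T$ on $\mathcal X$, the topics, and an arbitrary law $P$ of a random mixture
\begin{equation}
\nu=\sum_{t\le T}\theta_t\mu_t,\qquad \theta_t\ge0,\quad \sum_t\theta_t=1 .
\end{equation}
A document is generated by drawing $\nu$ from $P$ and then drawing tokens independently from $\nu$. This is the pLSA model \cite{plsa}. Latent Dirichlet Allocation (LDA) \cite{lda} is the case where $\theta$ is Dirichlet. We call a model \emph{regular} if its topics are linearly independent and $\EE\,\theta\theta^{\top}$ has full rank. These are the assumptions of the consistency theorem in \cite{fdm}, with anchor words weakened to linear independence.

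The \emph{co-occurrence tensor of order $L$} is
\begin{equation}
M_L(P)=\EE\,\nu^{\otimes L}.
\end{equation}
It is the law of a document of length $L$, and $M_2$ is the matrix fitted by FDM. An \emph{estimator} is a possibly randomized map from $D$ independent documents of length $L$ to a finite set $A$ of topics. We write $D=\infty$ when the estimator receives $M_L(P)$ itself. The loss of $A$ is
\begin{equation}
\Loss(P,A)=\EE_{\nu\sim P}\ \min_{q\in\conv A}\KL(\nu\|q).
\end{equation}
Logarithms are natural. The held-out score of \cite{fdm} fits topic proportions to each test document and reports the log-likelihood per token. For long test documents, $\Loss$ is the amount by which $A$ scores below the true topics, and $e^{\Loss}$ is the ratio of the perplexities. This loss is meaningful whether or not the topics are identifiable.

\subsection{Results}
Throughout the paper we set
\begin{equation}
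\label{eq:rho}
k=\min\{L,\lceil\log(DT)\rceil\},\qquad \rho=\frac{T}{Lk}.
\end{equation}
In particular, $\rho=T/L^2$ when $D=\infty$. Our results say that the minimax loss is of order $\log(1+\rho)$. The lower bound holds for all $L\ge2$ and all $D$, once $T$ exceeds an absolute constant and $N$ exceeds a polynomial in $T$. For $D=\infty$ the upper bound needs only linear independence. For finite $D$ it needs $3\le L\le T$, a bound on the condition number of the topics, and $D$ larger than a polynomial in $N$.

This gives three regimes of document length.
\begin{itemize}
\item If $L\ll\sqrt T$, no amount of data is enough in the worst case. At any fixed order $L\geq 2$, the perplexity can be off by a power of $T$.
\item If $\sqrt T\ll L\ll T/\log T$, a small loss is possible, but the corpus must be very large: $\log D$ must be at least of order $T/L$. For topics of bounded condition number and $N$ polynomial in $T$, this is also sufficient.
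\item A corpus of size polynomial in $T$ requires $L$ of order at least $T/\log T$. With polynomially many documents in $N$, this length suffices for topics of bounded condition number, and length $O(T)$ suffices for arbitrary topics.
\end{itemize}

\subsection{Proof Ideas}
The upper bound for $D=\infty$ is short. Fit any model with linearly independent topics that has the correct tensor $M_L$. The true documents lie in the span of the fitted topics, but their coordinates may be negative. A Chebyshev polynomial of degree $L$ shows that each coordinate has expected negative part $O(1/L^2)$, and the loss is at most the logarithm of one plus the total negative part.

Most of the work is in the lower bound. We split the dictionary into blocks. In each block we hide some topics, drawn from a family that has small linear dimension but cannot be approximated by any small set of topics. A document uses a hidden topic with weight of order $1/(Lk)$. It also occasionally uses a known mixture from the block with a much larger weight, which we call a \emph{mask}. The law of the masks is chosen to cancel every trace of the hidden topics from the first $k$ moments, while their expected weight is only a constant times that of the hidden topics. Finally, we show that an estimator gains little from topics that are shared between blocks.

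To summarize, this paper gives the minimax loss of co-occurrence methods of every order for large regular models, the tradeoff between the length and the number of documents for well conditioned models, and lower bounds that persist when the estimator may return many more topics than the model has.

\section{Literature}
\label{sec:literature}
Most guarantees for short documents restrict either the topics or the proportions. Anchor words are used in \cite{agm,arora13,fdm}, and optimal rates for short documents under this assumption are given in \cite{kewang}. Weaker geometric conditions, which still identify the topics, are used in \cite{huang,chen}. For Dirichlet proportions with known total concentration, triples suffice when the topics are linearly independent \cite{tensor}. Identifiability for more general Dirichlet models is studied in \cite{do,nguyenho}. The length of documents as a limiting factor was studied in \cite{nguyen,tang}, through contraction rates for the convex hull of the topics. There $T$ is fixed and the law of the proportions is assumed regular near the boundary.

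The closest work without such restrictions is by Rabani, Schulman and Swamy \cite{rss} and by Li, Rabani, Schulman and Swamy \cite{lrss}. Their goal is to learn the law $P$ itself. For mixtures of $T$ points, length $2T-1$ is necessary \cite{rss}. For an arbitrary law on a $T$-dimensional subspace, \cite{lrss} attains transportation distance $\eps$ using $(T/\eps)^{O(T)}$ documents of length $\widetilde O(T^{11}/\eps^{10})$, together with polynomially many shorter ones. Lower bounds for learning $P$ do not apply to our problem, since one set of topics can serve many laws. As far as we know, neither the threshold $\sqrt T$ nor the rate $\log(1+\rho)$ has appeared before.

Several of our tools come from other problems. Chebyshev polynomials and moment matching are used for mixtures of coins in \cite{lrss,vinayak} and for support size estimation in \cite{wuyang}. The resolution $1/L^2$ near the end of an interval is also what determines the approximate degree of OR \cite{nisan}. Our interpolation nodes, the squares together with the number $2$, are those of \v{S}palek's dual polynomial \cite{spalek}. The decay of such duals was exploited in \cite{bunthaler}, and related tradeoffs between degree and coefficient size appear in \cite{bmtw}.

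The hidden topics are built from the unique disjointness matrix, whose nonnegative rank is robustly large by Razborov's lemma \cite{razborov}; see \cite{bfps}. We pass to tensor powers by the chain rule argument familiar from Wyner's common information \cite{wyner}, combined with a change of measure as in \cite{tyagi}. Proposition \ref{prop:lda} is an application of the regret bound for universal portfolios \cite{cover}. Apart from standard inequalities, Razborov's lemma is the only result we use without proof.

\section{Formal Algorithm Specification}
\label{sec:algorithms}
Algorithm \ref{alg:exact} is the estimator for $D=\infty$. For $L=2$ it is an exact FDM fit in which the topics are linearly independent and the matrix of topic correlations is the second moment of a law on the simplex.

\begin{algorithm}[h]
\caption{Co-occurrence Matching}
\label{alg:exact}
\begin{algorithmic}[1]
\REQUIRE The tensor $M_L(P)$ and the number of topics $T$.
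\STATE Choose any model $P'$ with $T$ linearly independent topics and $M_L(P')=M_L(P)$.
\STATE Return the topics of $P'$.
\end{algorithmic}
\end{algorithm}

For even $n\ge2$, let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and set
\begin{equation}
\chi_n(x)=\frac{1+\mathsf T_n(1-2x)}{2n^2}=\sum_{j=0}^n\chi_{n,j}x^j .
\end{equation}
Write $x^-=\max\{-x,0\}$ and $x^+=\max\{x,0\}$. Then
\begin{equation}
\label{eq:chi}
\chi_n(x)\ge x^-\ \text{ on }\RR,\qquad \chi_n(x)\le n^{-2}\ \text{ on }[0,1],\qquad \sum_j|\chi_{n,j}|\le 6^n .
\end{equation}
Indeed, $\mathsf T_n\ge-1$ on $\RR$, $|\mathsf T_n|\le1$ on $[-1,1]$, and $\mathsf T_n(1+y)\ge1+n^2y$ for $y\ge0$. The coefficients of $\mathsf T_n(1-2x)$ alternate in sign, so their absolute values sum to $\mathsf T_n(3)\le6^n$.

For a finite corpus we identify a set of $T$ topics with an $N\times T$ matrix $A$. Let $\mathcal F_\kappa$ be the set of pairs $(A,F)$ in which $A$ is such a matrix, $F\in\RR^{T\times N}$, and
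\begin{equation}
FA=I,\qquad \max_u\sum_t|F_{tu}|\le\kappa .
\end{equation}
The \emph{condition number} of $A$ is the least $\kappa$ for which such an $F$ exists. It is always at least $1$.

Let $n$ be the largest even integer not exceeding $\min\{L-1,\frac18\log D\}$, and let $g=\lfloor(L-1)/n\rfloor$. Given a document $w=(w_1,\dots,w_L)$, split its first $gn$ tokens into groups $G_1,\dots,G_n$ of size $g$. With $f_t(u)=F_{tu}/\kappa$, define for a group $G=(u_1,\dots,u_g)$
\begin{equation}
\widehat\phi_t(G)=\sum_{i=1}^g f_t(u_i)\prod_{i'<i}\big(1-|f_t(u_{i'})|\big)\in[-1,1].
\end{equation}
With $e_u$ the point mass at $u$, the score of the document is
\begin{align}
\label{eq:score}
U_{A,F}(w)={}&\kappa\sum_{t\le T}\Big(\frac1g+|f_t(w_L)|\Big)\sum_{j=0}^n\chi_{n,j}\prod_{i\le j}\widehat\phi_t(G_i)\\
&+N^2T^3\big\langle(I-AF)e_{w_1},(I-AF)e_{w_2}\big\rangle .\nonumber
\end{align}
In expectation, the first term bounds the negative part of the coordinates of $\nu$, and the second bounds the distance of $\nu$ from the span of $A$. Algorithm \ref{alg:finite} minimizes this score. It never estimates the law of the proportions.

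\begin{algorithm}[h]
\caption{Topics from a Finite Corpus}
\label{alg:finite}
\begin{algorithmic}[1]
\REQUIRE $D$ documents of length $L$, the number of topics $T$, and a bound $\kappa$.
\STATE Choose $(A,F)\in\mathcal F_\kappa$ minimizing the average of $U_{A,F}$ over the corpus.
\STATE Mix each column of $A$ with the uniform distribution, with weights $1-1/T$ and $1/T$, and return the result.
\end{algorithmic}
\end{algorithm}

\section{Minimax Rates}
\label{sec:rates}
We begin with exact co-occurrence statistics. No bound on the condition number is needed here.

\begin{thm}[Co-occurrence of Order $L$]
\label{thm:exact}
Let $L\ge2$ and $n=2\lfloor L/2\rfloor$. If $P$ has $T$ linearly independent topics, then every output $A$ of Algorithm \ref{alg:exact} satisfies
\begin{equation}
\Loss(P,A)\le\log\big(1+T/n^2\big).
\end{equation}
\end{thm}

The proof is in supplementary material Section \ref{sec:proof_exact}. Our main result is that no estimator does better, up to a constant factor. Recall $\rho$ from (\ref{eq:rho}).

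\begin{thm}[Lower Bound]
\label{thm:lower}
Let $L\ge2$ and $1\le D\le\infty$.
\begin{enumerate}
\item[(a)] For every $a\ge0$ there are $c,C,T_0>0$, depending only on $a$, such that the following holds for $T\ge T_0$ and $N\ge T(2+\rho)^C$. For every estimator that returns at most $T(2+\rho)^a$ topics, there is a regular $T$-topic model $P$, with condition number at most $(2+\rho)^C$, for which
\begin{equation}
\EE\,\Loss(P,A)\ge c\log(1+\rho).
\end{equation}
\item[(b)] For every $b>0$ there are $c_b,\rho_b>0$ such that the following holds if $\rho\ge\rho_b$ and $N$ is large enough. For every estimator that returns at most $T\exp(\rho^{c_b})$ topics, there is a regular $T$-topic model $P$ with $\EE\,\Loss(P,A)\ge b$.
\end{enumerate}
\end{thm}

This is proved in Sections \ref{sec:family}--\ref{sec:proof_lower}. For $D=\infty$ the hard models have exactly the same tensor $M_L$. The case $L=2$ therefore covers FDM and every other method that sees only the population co-occurrence matrix. In the hard models, all the topics that are unknown to the estimator do have anchor words. The difficulty is caused by the other topics, which are known and have none.

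The next result shows that the dependence on $D$ is also correct. It is proved in Section \ref{sec:proof_finite}.

\begin{thm}[Finite Corpus]
\label{thm:finite}
There is an absolute constant $C$ such that the following holds. Let $3\le L\le T$, let $P$ have $T$ topics with condition number at most $\kappa$, and let $(N\kappa)^C\le D<\infty$. Then the output of Algorithm \ref{alg:finite} satisfies
\begin{equation}
\EE\,\Loss(P,A)\le\log(1+C\kappa\rho).
\end{equation}
\end{thm}

Taking $a=0$ in Theorem \ref{thm:lower} and combining the three theorems gives the following.

\begin{cor}
There are absolute constants $C,C',T_0$ such that, for $T\ge T_0$, $\kappa=(2+\rho)^C$ and $N\ge T\kappa$, the minimax loss of estimators that return $T$ topics is
\begin{enumerate}
\item[(i)] $\Theta(\log(1+T/L^2))$ over all regular $T$-topic models, if $L\ge2$ and $D=\infty$;
\item[(ii)] $\Theta(\log(1+\rho))$ over regular $T$-topic models with condition number at most $\kappa$, if $3\le L\le T$ and $(N\kappa)^{C'}\le D<\infty$.
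\end{enumerate}
\end{cor}

Finally, for documents of length comparable to $T$, neither conditioning nor linear independence is needed. The proof is in Section \ref{sec:proof_lda}.

\begin{prop}
\label{prop:lda}
Let $P$ be any $T$-topic model and let $2\le D<\infty$. Let $A$ maximize the likelihood of the corpus under LDA with the uniform prior on proportions, over sets of $T$ topics whose entries are at least $1/(ND)$. Then, for an absolute constant $C$,
\begin{equation}
\EE\,\Loss(P,A)\le\frac1L\log\binom{L+T-1}{L}+C\sqrt{\frac{NT\log^3(ND)}{D}} .
\end{equation}
\end{prop}

The first term is at most $\log(1+T/L)+(T/L)\log(1+L/T)$, which is small when $L$ is a large multiple of $T$. For corpora of polynomial size, this length is optimal up to a logarithmic factor by Theorem \ref{thm:lower}.

\section{Conclusions}
For linearly independent topics with arbitrary proportions, co-occurrence statistics determine good topics once their order is large compared to $\sqrt T$, and in the worst case not before. A guarantee for a method of fixed order must therefore restrict the topics or the proportions, even if only held-out likelihood is of interest.

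Our lower bounds are worst-case statements. The constants in them are large, and the hard documents mix many topics, so they do not predict failure on a particular corpus. Two questions remain open. For linearly dependent topics and $D=\infty$, our results place the required order only between $\sqrt T$ and $T$. We also do not know whether the dependence on the condition number in Theorem \ref{thm:finite} can be removed.

\begin{thebibliography}{99}
\bibitem{tensor} A. Anandkumar, D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In {\em NIPS}, 2012.
\bibitem{arora13} S. Arora, R. Ge, Y. Halpern, D. Mimno, A. Moitra, D. Sontag, Y. Wu, and M. Zhu. A practical algorithm for topic modeling with provable guarantees. In {\em ICML}, 2013.
\bibitem{agm} S. Arora, R. Ge, and A. Moitra. Learning topic models -- going beyond SVD. In {\em FOCS}, 2012.
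\bibitem{lda} D. Blei, A. Ng, and M. Jordan. Latent Dirichlet allocation. {\em JMLR}, 3, 2003.
\bibitem{bmtw} A. Bogdanov, N. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. In {\em RANDOM}, 2019.
\bibitem{bfps} G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). {\em Mathematics of Operations Research}, 40, 2015.
\bibitem{bunthaler} M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of AC$^0$. In {\em FOCS}, 2017.
\bibitem{chen} Y. Chen, S. He, Y. Yang, and F. Liang. Learning topic models: identifiability and finite-sample analysis. arXiv:2110.04232.
\bibitem{cover} T. Cover and E. Ordentlich. Universal portfolios with side information. {\em IEEE Trans. Information Theory}, 42, 1996.
\bibitem{do} D. Do, S. Chakraborty, J. Terhorst, and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
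\bibitem{fdm} D. Fisher, M. Kozdoba, and S. Mannor. Topic modeling via full dependence mixtures. arXiv:1906.06181.
\bibitem{plsa} T. Hofmann. Probabilistic latent semantic indexing. In {\em SIGIR}, 1999.
\bibitem{huang} K. Huang, X. Fu, and N. Sidiropoulos. Anchor-free correlated topic modeling: identifiability and algorithm. In {\em NIPS}, 2016.
\bibitem{kewang} Z. T. Ke and J. Wang. Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.
\bibitem{lrss} J. Li, Y. Rabani, L. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. In {\em STOC}, 2015.
\bibitem{nguyenho} V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.
\bibitem{nguyen} X. Nguyen. Posterior contraction of the population polytope in finite admixture models. {\em Bernoulli}, 21, 2015.
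\bibitem{nisan} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. {\em Computational Complexity}, 4, 1994.
\bibitem{rss} Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In {\em ITCS}, 2014.
\bibitem{razborov} A. Razborov. On the distributional complexity of disjointness. {\em Theoretical Computer Science}, 106, 1992.
\bibitem{spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516.
\bibitem{tang} J. Tang, Z. Meng, X. Nguyen, Q. Mei, and M. Zhang. Understanding the limiting factors of topic modeling via posterior contraction analysis. In {\em ICML}, 2014.
\bibitem{tyagi} H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. {\em IEEE Trans. Information Theory}, 66, 2020.
\bibitem{vinayak} R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In {\em ICML}, 2019.
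\bibitem{wuyang} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Annals of Statistics}, 47, 2019.
\bibitem{wyner} A. Wyner. The common information of two dependent random variables. {\em IEEE Trans. Information Theory}, 21, 1975.
\end{thebibliography}

\appendix
\newpage
\begin{center}
{\Large\bf A Square-Root Law for Topic Modeling without Anchor Words -- Supplementary Material}
\end{center}

\section{Outline}
Section \ref{sec:proof_exact} proves Theorem \ref{thm:exact}. The lower bound takes three sections: Section \ref{sec:family} constructs the hidden topics, Section \ref{sec:masks} constructs the masks, and Section \ref{sec:proof_lower} assembles the models and bounds the loss. Sections \ref{sec:proof_finite} and \ref{sec:proof_lda} prove the upper bounds for finite corpora.

For a nonnegative vector $y$ we write $|y|$ for its total mass. The \emph{affinity} of two nonnegative vectors is $\Af(v,q)=\sum_u\sqrt{v(u)q(u)}$. It is subadditive in $q$. For distributions it is at most $1$, and Jensen's inequality gives $\KL(v\|q)\ge-\log\Af(v,q)^2$.

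\section{Proof of Theorem \ref{thm:exact}}
\label{sec:proof_exact}
\begin{proof}
The true model is a valid choice in Algorithm \ref{alg:exact}, so the algorithm is well defined. Let $P'$ be the chosen model, with topics $\mu'_t$. Summing out indices of $M_L$ shows that $P$ and $P'$ give the same expectation to every polynomial in $\nu$ of degree at most $L$.

If $f$ is orthogonal to all the $\mu'_t$, then $\EE_P\langle f,\nu\rangle^2=\EE_{P'}\langle f,\nu\rangle^2=0$. Hence $P$-almost surely $\nu=\sum_t\theta_t\mu'_t$, where, by linear independence, each $\theta_t$ is a fixed linear function of $\nu$. Summing over tokens gives $\sum_t\theta_t=1$. Under $P'$ we have $\theta_t\in[0,1]$, so (\ref{eq:chi}) gives
\[
\EE_P\,\theta_t^-\le\EE_P\,\chi_n(\theta_t)=\EE_{P'}\,\chi_n(\theta_t)\le n^{-2}.
\]
Let $q\in\conv A$ be the normalization of $\sum_t\theta_t^+\mu'_t$. Then $\nu\le(1+\sum_t\theta_t^-)\,q$ at every token, and therefore $\KL(\nu\|q)\le\log(1+\sum_t\theta_t^-)$. Jensen's inequality completes the proof.
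\end{proof}

\section{The Hidden Topics}
\label{sec:family}
Let $\ell$ be a power of two with $\ell\ge\ell_0$, where the absolute constant $\ell_0$ will be increased a finite number of times. Let $\Omega$ be the set of $\ell$-element subsets of the field with $\ell^2$ elements. For $a\in\Omega$, define a distribution on $\Omega$ by
\begin{equation}
v_a(b)=(|a\cap b|-1)^2/Z ,
\end{equation}
where the normalizer $Z$ does not depend on $a$. Let $\pi(a,b)=v_a(b)/|\Omega|$. This law is symmetric, so both of its marginals are uniform.

For independent uniform $a,b$ we have $\EE(|a\cap b|-1)^2=(\ell-1)/(\ell+1)\le1$. The events $|a\cap b|=0$ and $|a\cap b|=1$ each have probability tending to $1/e$, hence at least $1/3$. It follows that
\begin{equation}
\label{eq:pi}
\pi(|a\cap b|=0)\ge1/3,\qquad \pi(|a\cap b|=1)=0 .
\end{equation}

The vector $v_a$ is a quadratic function of the indicator of $a$. So the $v_a$ span a space of dimension at most $\ell^4$. Moreover, the affine group $\Gamma_1$ of the field is $2$-transitive and has at most $\ell^4$ elements. For every $a$, the average of $v_{\gamma a}$ over $\gamma\in\Gamma_1$ therefore equals the average of all the $v_{a'}$, which is uniform.

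For $m\ge1$ and $x\in\Omega^m$, set $v_x=v_{x_1}\otimes\dots\otimes v_{x_m}$, and let $\Gamma=\Gamma_1^m$. Then
\begin{equation}
\label{eq:design}
\avg_{\gamma\in\Gamma}v_{\gamma x}\ \text{ is uniform on $\Omega^m$, for every }x .
\end{equation}
The $v_x$ span a space of dimension at most $\ell^{4m}$. We now show that approximating them by convex combinations takes far more topics than this.

\begin{lem}[Razborov \cite{razborov}]
\label{lem:razborov}
There are $\alpha,\delta>0$ such that the following holds for all large $\ell$. For $i=0,1$, let $\EE_i$ denote the average over pairs $(a,b)$ of $\ell$-element subsets of a universe of size $4\ell-1$ with $|a\cap b|=i$. Then for all $\{0,1\}$-valued functions $f_1,f_2$,
\[
\EE_1f_1(a)f_2(b)\ge\alpha\,\EE_0f_1(a)f_2(b)-e^{-\delta\ell}.
\]
\end{lem}

Integrating over level sets extends the lemma to $[0,1]$-valued functions. Averaging over all sub-universes of size $4\ell-1$ extends it to our universe of size $\ell^2$.

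\begin{lem}
\label{lem:incompressible}
There is an absolute constant $c_0\in(0,1/144]$ such that the following holds for $\ell\ge\ell_0$ and $m\ge1$. If $A$ is a set of at most $e^{c_0\ell m}$ distributions on $\Omega^m$ and $x$ is uniform on $\Omega^m$, then
\[
\EE\max_{q\in\conv A}\Af(v_x,q)\le2e^{-c_0m}.
\]
\end{lem}

\begin{proof}
For a law $\sigma$ of a pair, let $I(\sigma)$ be the mutual information between the two components.

\emph{One coordinate.} We first show that there is an absolute constant $C_1$ such that every $\sigma\ll\pi$ satisfies
\begin{equation}
\label{eq:one}
\sigma(a\cap b=\emptyset)\le\frac1{12}+C_1I(\sigma)+\frac{C_1}{\ell}\KL(\sigma\|\pi).
\end{equation}
Take $C_1=\eps^{-2}$ for a small constant $\eps$. We may assume that $I(\sigma)\le\eps^2$ and $\KL(\sigma\|\pi)\le\eps^2\ell$, since otherwise the right side exceeds $1$. Let $\sigma'$ be the product of the marginals of $\sigma$. By Pinsker's inequality, $\sigma$ and $\sigma'$ differ by at most $\eps$ on every event. In particular $\sigma'(|a\cap b|=1)\le\eps$, by (\ref{eq:pi}).

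Each marginal has divergence at most $\eps^2\ell$ from the uniform law. So it gives mass at most $(\eps^2\ell+1)/(\eps\ell)\le2\eps$ to the set where its density with respect to the uniform law exceeds $e^{\eps\ell}$. Set the two densities to zero on these sets, divide them by $e^{\eps\ell}$, and apply Lemma \ref{lem:razborov}. This gives
\[
\sigma'(a\cap b=\emptyset)\le4\eps+\alpha^{-1}\big(3\sigma'(|a\cap b|=1)+e^{(2\eps-\delta)\ell}\big).
\]
Thus $\sigma(a\cap b=\emptyset)\le5\eps+\alpha^{-1}(3\eps+e^{(2\eps-\delta)\ell})$. This is at most $1/12$ if $\eps$ is small and then $\ell_0$ is large, which proves (\ref{eq:one}).

\emph{Many coordinates.} For $(x,w)\in\Omega^m\times\Omega^m$, let $Y$ be the number of $i$ with $x_i\cap w_i=\emptyset$. Let $\sigma\ll\pi^m$. Apply (\ref{eq:one}) to the law of $(x_i,w_i)$ given the earlier pairs, and sum over $i$. By the chain rule, the divergences sum to $\KL(\sigma\|\pi^m)$, and $\sum_iI(x_i;w_i\mid x_{<i},w_{<i})\le I(\sigma)$. Hence
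\begin{equation}
\label{eq:many}
\EE_\sigma Y\le\frac m{12}+C_1I(\sigma)+\frac{C_1}{\ell}\KL(\sigma\|\pi^m).
\end{equation}

\emph{Change of measure.} Let $q_x=\sum_z\theta_x(z)A_z$ attain the maximum for $x$, where $A_z$ are the members of $A$. Define two laws of $(x,w,z)$ by
\[
Q(x,w,z)=|\Omega|^{-m}\theta_x(z)A_z(w),\qquad \Pi(x,w,z)=\pi^m(x,w)\,Q(z\mid x,w),
\]
with the conditional law chosen arbitrarily where it is undefined. The expectation to be bounded equals $\sum\sqrt{\Pi Q}$. By (\ref{eq:pi}) and Hoeffding's inequality, $\Pi(Y<m/4)\le e^{-m/72}$. By Cauchy-Schwarz, the terms with $Y<m/4$ contribute at most $e^{-m/144}$.

Let $\beta$ be the sum of the other terms, and assume $\beta>0$. The law $R=\beta^{-1}\sqrt{\Pi Q}\,\mathbf 1_{\{Y\ge m/4\}}$ satisfies
\[
\KL(R\|\Pi)+\KL(R\|Q)=2\log(1/\beta).
\]
Under $Q$, the variables $x$ and $w$ are independent given $z$. Therefore $I_R(x;w\mid z)\le\KL(R\|Q)$. Also,
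\[
\EE_z\KL(R_{xw|z}\|\pi^m)=\KL(R_{xw}\|\pi^m)+I_R(x,w;z)\le\KL(R\|\Pi)+c_0\ell m .
\]
Apply (\ref{eq:many}) to $R_{xw|z}$ and average over $z$. We obtain
\[
m/4\le m/12+2C_1\log(1/\beta)+C_1c_0m .
\]
For $c_0=\min\{1/144,1/(24C_1)\}$ this gives $\beta\le e^{-c_0m}$.
\end{proof}

\section{The Masks}
\label{sec:masks}
In this section we construct one block of the model. Fix integers $2\le k\le L$.

\subsection{Topics of a Block}
Choose a basis of maximal volume among the $v_a$. By Cramer's rule, every $v_a$ has coordinates in $[-1,1]$ in this basis. Taking tensor products gives distributions $b_1,\dots,b_{d_0}$ that form a basis of the span of the $v_x$, in which every $v_x$ has coordinates $(v_x)_i\in[-1,1]$.

The dictionary of a block is $\Omega^m$ together with one extra token for each $\gamma\in\Gamma$. For a hidden parameter $x\in\Omega^m$, the topics of the block are
\begin{equation}
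b_1,\dots,b_{d_0}\qquad\text{and}\qquad\mu_{x,\gamma}=\tfrac12(v_{\gamma x}+e_\gamma),\quad\gamma\in\Gamma .
\end{equation}
There are $d=d_0+|\Gamma|\le2\ell^{4m}$ of them. They are linearly independent, and their span $V$ has the basis $\{b_i\}\cup\{e_\gamma\}$, which does not depend on $x$. We write $y_i,y_\gamma$ for the coordinates of $y\in V$ in this basis.

Let $\mathcal Y$ be the set of $y\in V$ whose coordinates sum to $1$ and satisfy
\[
y_\gamma\in[0,1/(2d^2)]\ \text{ for }\gamma\in\Gamma,\qquad y_i\in[1/(2d),1/d]\ \text{ for }i<d_0 .
\]
This is a box in $d-1$ free coordinates, and on it $y_{d_0}\ge1/d$. For every $x$, the box lies in the convex hull of the topics of the block. Indeed,
\[
y=\sum_\gamma2y_\gamma\,\mu_{x,\gamma}+\sum_i\Big(y_i-\sum_\gamma y_\gamma(v_{\gamma x})_i\Big)b_i ,
\]
and all the coefficients are nonnegative because $\sum_\gamma y_\gamma\le1/(2d)$.

\subsection{Two Interpolation Formulas}
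Let $\lambda$ be the uniform law on $\mathcal Y$. Let $\mathcal K_h$ be the reproducing kernel in $L^2(\lambda)$ of the polynomials of degree at most $h$ in the free coordinates. For each such polynomial $\varphi$, each $\mu=\mu_{x,\gamma}$, and $h\ge1$,
\begin{equation}
\label{eq:kernel}
\int\mathcal K_h(y,\mu)\varphi(y)\,\lambda(dy)=\varphi(\mu),\qquad\sup_{y\in\mathcal Y}|\mathcal K_h(y,\mu)|\le H^h,\quad H=18d^3 .
\end{equation}
To see the bound, rescale $\mathcal Y$ to $[-1,1]^{d-1}$ and expand the kernel in products of Legendre polynomials. There are at most $d^h$ terms, and the squared normalizing factor of each is at most $3^h$. The Legendre polynomial of degree $j$ is bounded by $1$ on $[-1,1]$ and by $(2|\zeta|)^j$ at points $\zeta$ outside it. The rescaled coordinates of $\mu$ are at most $3d^2$ in absolute value.

The second formula concerns the weight of a mask. Let $\mathcal N=\{2\}\cup\{i^2:1\le i\le k\}$, and set $\omega(n)=n^{-2}e^{-n/(2k)}$.

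\begin{lem}
\label{lem:nodes}
There are an absolute constant $C_2\ge1$ and numbers $c_h(n)$ such that for $1\le h,h'\le k$,
\[
\sum_{n\in\mathcal N}c_h(n)\,n^{h'}=\mathbf 1_{\{h=h'\}},\qquad|c_h(n)|\le C_2\,\omega(n).
\]
\end{lem}

\begin{proof}
Let $p_n(\zeta)$ be the Lagrange basis polynomial of the node $n$, for the node set $\mathcal N\cup\{0\}$. Let $c_h(n)$ be its coefficient of $\zeta^h$. The identity follows by interpolating $\zeta^{h'}$. By Cauchy's estimate, it remains to bound $|p_n|$ on the unit circle. For $n=i^2$,
\[
p_n(\zeta)=\frac{\zeta}{i^2}\cdot\frac{\zeta-2}{i^2-2}\cdot\prod_{j\le k,\,j\ne i}\frac{j^2-\zeta}{j^2-i^2}.
\]
We have $|i^2-2|\ge i^2/2$ and $\prod_j(1+j^{-2})<4$. Moreover,
\[
\prod_{j\le k,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,k!^2}{(k-i)!\,(k+i)!}=2\prod_{j=1}^i\Big(1-\frac{i}{k+j}\Big)\le2e^{-i^2/(2k)} .
\]
Thus $|p_n|\le48\,\omega(n)$ on the circle. For $n=2$, we have $|p_2|\le2/\prod_{j\ge2}(1-2j^{-2})$ on the circle. This is an absolute constant, and $\omega(2)\ge1/7$.
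\end{proof}

\subsection{The Law of a Block}
Let $0<p\le1/100$, and set
\begin{equation}
r_0=\frac1{21Lk},\qquad\tau=\frac1{4C_2H^2},\qquad\psi_x(n,y)=\sum_{h=2}^k\tau^hc_h(n)\avg_{\gamma\in\Gamma}\mathcal K_h(y,\mu_{x,\gamma}).
\end{equation}
By (\ref{eq:kernel}) and Lemma \ref{lem:nodes}, on $\mathcal N\times\mathcal Y$ we have
\begin{equation}
\label{eq:psi}
|\psi_x(n,y)|\le2C_2(\tau H)^2\omega(n)=\tfrac12\tau\,\omega(n).
\end{equation}
Define a random vector $\xi$ in the cone spanned by the topics of the block. It has one of three types.
\begin{itemize}
\item \emph{Active}, with probability $p$. Then $\xi=\tau r_0\,\mu_{x,\gamma}$ with $\gamma$ uniform on $\Gamma$.
\item \emph{Masked}. Then $\xi=r_0ny$, where $(n,y)\in\mathcal N\times\mathcal Y$ has the sub-probability law $p\,(\tau\omega(n)-\psi_x(n,y))\,\lambda(dy)$.
\item \emph{Empty}, with the remaining probability. Then $\xi=0$.
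\end{itemize}
By (\ref{eq:psi}), the density of the masks is positive and their total probability is at most $3p\tau\le p$. So the law is well defined.

\begin{lem}
\label{lem:block}
The vector $\xi$ has the following properties.
\begin{enumerate}
\item[(i)] The joint law of its type and its mass $|\xi|$ does not depend on $x$.
\item[(ii)] Its moments of degree at most $k$ do not depend on $x$.
\item[(iii)] $|\xi|\le k/(21L)$ always, and
\[
\EE[e^{L|\xi|};\,\mathrm{masked}]\le p,\qquad\EE[\,|\xi|e^{L|\xi|};\,\mathrm{masked}]\le4p\tau r_0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Taking $\varphi=1$ in (\ref{eq:kernel}) shows that $\int\psi_x(n,y)\lambda(dy)$ does not depend on $x$. This proves (i).

For (ii), let $\varphi$ be a homogeneous polynomial of degree $h'$ on $V$, with $1\le h'\le k$. By Lemma \ref{lem:nodes} and (\ref{eq:kernel}),
\[
\sum_{n\in\mathcal N}\int\varphi(r_0ny)\,\psi_x(n,y)\,\lambda(dy)=
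\begin{cases}
\avg_\gamma\varphi(\tau r_0\mu_{x,\gamma}) & \text{if }h'\ge2,\\
0 & \text{if }h'=1 .
\end{cases}
\]
For $h'\ge2$ this cancels the contribution of the active type exactly. For $h'=1$, the contribution of the active type does not depend on $x$, by (\ref{eq:design}). The remaining part of the law, $p\tau\omega(n)\lambda(dy)$, does not involve $x$.

For (iii), we have $|\xi|\le r_0k^2$ and $\omega(n)e^{Lr_0n}\le n^{-2}$. Now use (\ref{eq:psi}), together with $\sum_{\mathcal N}n^{-2}<2$ and $\sum_{\mathcal N}n^{-1}<8/3$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{sec:proof_lower}
Both parts of the theorem follow from the next statement.

\begin{prop}
\label{prop:hard}
There are absolute constants $c_1,\ell_0,m_0>0$ with the following property. Let $\ell\ge\ell_0$ be a power of two, and let $m\ge m_0$, $T\ge\ell^{30m}$, $L\ge2$, $1\le D\le\infty$ and $N\ge T|\Omega|^m$. There is a finite family of regular $T$-topic models such that every estimator that returns at most $Te^{c_0\ell m/4}$ topics has expected loss at least
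\[
c_1\,m\min\{1,\rho/\ell^{30m}\}
\]
on one of them. Their condition numbers are at most $C_\ell^m$, where $C_\ell$ depends only on $\ell$.
\end{prop}

\begin{proof}
Let $k$ be as in (\ref{eq:rho}). Then $2\le k\le L$. Set
\[
g=\lceil e^{c_0m}\rceil,\quad p=\frac1{100g},\quad\Lambda=e^{c_0\ell m/4},\quad r=\lfloor\Lambda\rfloor,\quad B=\Big\lfloor\frac{T-1}{d}\Big\rfloor .
\]
Then $T\le2Bd$. Recall that $d\le2\ell^{4m}$ and that $1/\tau$ is a constant times $d^6$. If $\ell_0$ is large enough, then for all $m\ge1$,
\begin{equation}
\label{eq:params}
2d\le\Lambda,\quad g\le\Lambda,\quad100\Lambda^2g^3\le e^{r/g},\quad pB\ge50,\quad pB\tau r_0\ge\rho/\ell^{30m}.
\end{equation}
In particular, the estimator returns at most $T\Lambda\le B\Lambda^2$ topics.

\medskip\noindent\emph{Step 1: The models.}
Take $B$ blocks on disjoint sets of tokens, with hidden parameters $\mathbf x=(x_1,\dots,x_B)$. Add $T-Bd\ge1$ further topics, each a point mass on a new token. This uses at most $T|\Omega|^m$ tokens, and any other tokens are left unused.

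Let $\xi_1,\dots,\xi_B$ be independent block vectors as in Section \ref{sec:masks}, and let $\xi_0$ be an independent uniform choice among the further topics. Set
\[
\bar\xi=\sum_{j=0}^B\xi_j,\qquad S=|\bar\xi|\ge1,\qquad\nu=\bar\xi/S .
\]
The \emph{tilted} law is obtained by reweighting the law of $(\xi_j)$ by $S^L/\EE S^L$. Let $P_{\mathbf x}$ be the law of $\nu$ under the tilted law. The purpose of the tilt is the identity
\begin{equation}
\label{eq:tilt}
M_L(P_{\mathbf x})=\EE\,\bar\xi^{\otimes L}/\EE S^L ,
\end{equation}
where the expectations on the right are untilted, so that the blocks are independent.

The topics are linearly independent. The masks have positive density on $\mathcal Y$, and any set of blocks can be empty, so the support of $P_{\mathbf x}$ spans the span of the topics. Hence the model is regular.

To bound the condition number, fix a left inverse $F_1$ of the basis chosen among the $v_a$. A vector $y$ in the span of a block has coefficient $2y(\gamma)$ on $\mu_{x,\gamma}$. Its coefficient on $b_i$ is
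\[
(F_1^{\otimes m}\,y|_{\Omega^m})_i-\sum_\gamma y(\gamma)(v_{\gamma x})_i .
\]
So the condition number is at most $\max\{\|F_1\|_{1\to1}^m,\,d+2\}\le C_\ell^m$.

\medskip\noindent\emph{Step 2: The corpus hides $\mathbf x$.}
Call a document \emph{light} if it has at most $k$ tokens in each block. By (\ref{eq:tilt}) and Lemma \ref{lem:block}(i),(ii), the probability of each light document does not depend on $\mathbf x$. If $k=L$, all documents are light, so all the tensors $M_L(P_{\mathbf x})$ are equal. This covers the case $D=\infty$.

If $k<L$, then $k\ge\log(DT)$. Each block has mass at most $k/(21L)$ under $\nu$, so a document fails to be light with probability at most $B(e/21)^k\le Te^{-2k}$. Hence the whole corpus is light with probability at least $1/2$.

Draw $\mathbf x$ uniformly. Given that the corpus is light, the output of the estimator is independent of $\mathbf x$, and $\mathbf x$ is still uniform. It therefore suffices to show, for every \emph{fixed} set $A$ of at most $B\Lambda^2$ topics, that
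\begin{equation}
\label{eq:goal}
\EE_{\mathbf x}\,\Loss(P_{\mathbf x},A)\ge2c_1m\min\{1,pB\tau r_0\}.
\end{equation}
From now on, probabilities refer to uniform $\mathbf x$ and the tilted law.

\medskip\noindent\emph{Step 3: The active blocks carry enough mass.}
We have $S^L\le(S-|\xi_j|)^Le^{L|\xi_j|}$, and $S-|\xi_j|$ is independent of $\xi_j$ before tilting. So the tilted expectation of a nonnegative function $\varphi(\xi_j)$ is at most the untilted expectation of $\varphi(\xi_j)e^{L|\xi_j|}$. By Lemma \ref{lem:block}(iii) and Markov's inequality, with probability at least $0.88$,
\begin{equation}
\label{eq:fewmasks}
\text{at most $B/2$ blocks are masked, with total mass at most }40\,pB\tau r_0 .
\end{equation}

Let $\mathcal M$ denote the set of masked blocks together with their masses. Suppose that block $j$ is not masked, and condition on the types and masses of all other blocks. Before tilting, the odds that $j$ is active lie between $p/(1-p)$ and $p/(1-2p)$. The tilt multiplies them by a factor in $[1,e^{L\tau r_0}]\subset[1,1.05]$. Hence $j$ is active with conditional probability in $[p,2p]$. Consequently, given $\mathcal M$, the number of active blocks among any $h$ specified unmasked blocks lies stochastically between $\mathrm{Bin}(h,p)$ and $\mathrm{Bin}(h,2p)$.

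Let $s$ be the number of active blocks. Given $\mathcal M$ satisfying (\ref{eq:fewmasks}), the Chernoff bound shows that $s\ge pB/4$, except with probability $e^{-pB/16}<0.05$.

Let $\mathcal U$ be the union of the copies of $\Omega^m$ in the unmasked blocks. When (\ref{eq:fewmasks}) holds and $s\ge pB/4$,
\begin{equation}
\label{eq:mass}
\nu(\mathcal U)=\frac{s\tau r_0}{2S}\ge\frac{s\tau r_0}{2(1+161s\tau r_0)}\ge\frac{\min\{1,pB\tau r_0\}}{330}.
\end{equation}
For an active block $j$ with $\xi_j=\tau r_0\mu_{x_j,\gamma_j}$, put $X_j=\gamma_jx_j$. The conditional law $\nu'=\nu(\cdot\mid\mathcal U)$ is the uniform mixture of the $s$ distributions $v_{X_j}$, each placed in its own block. By Lemma \ref{lem:block}(i), and since the tilt depends only on the masses, each $X_j$ is uniform given the types and masses of all blocks.

\medskip\noindent\emph{Step 4: Topics shared between blocks.}
Fix $\mathcal M$. Let $A'$ consist of the topics of $A$ conditioned on $\mathcal U$, omitting those with no mass there. Let $q\in\conv A$. If $q(\mathcal U)=0<\nu(\mathcal U)$, the divergence is infinite. Otherwise $q'=q(\cdot\mid\mathcal U)$ belongs to $\conv A'$, and the chain rule gives
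\begin{equation}
\label{eq:chain}
\KL(\nu\|q)\ge\nu(\mathcal U)\,\KL(\nu'\|q')\ge\nu(\mathcal U)\log\frac1{\Af(\nu',q')^2}.
\end{equation}

For each topic in $A'$, rank the unmasked blocks by decreasing mass, breaking ties in a fixed way. Its \emph{head} is its restriction to the first $r$ blocks, and its \emph{tail} is the remainder.

We first consider the heads. Call a block \emph{crowded} if it is among the first $r$ blocks of more than $g\Lambda^3$ topics. There are at most $B\Lambda^2r/(g\Lambda^3)\le B/g$ crowded blocks. For a crowded active block set $\phi_j=1$. For any other active block, let $\phi_j$ be the largest affinity of $v_{X_j}$ with a convex combination of the normalized restrictions of the heads to block $j$. Set $\phi_j=0$ if all these restrictions vanish. There are at most $g\Lambda^3\le e^{c_0\ell m}$ nonzero restrictions, and they are determined by $\mathcal M$. So by Lemma \ref{lem:incompressible}, the conditional mean of $\phi_j^2\le\phi_j$ is at most $2e^{-c_0m}\le4/g$. With $\Phi=\sum_{j\text{ active}}\phi_j^2$, we obtain
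\begin{equation}
\label{eq:heads}
\EE[\Phi\mid\mathcal M]\le2p\,(B/g+4B/g)=10pB/g .
\end{equation}

Next we consider the tails. Call an active block \emph{exceptional} if, for some topic, it has rank $h>r$ and more than $h/g$ of the first $h$ blocks of that topic are active. For a given topic and a given $h$, the latter event has probability at most $(2epg)^{h/g}\le e^{-h/g}$. By (\ref{eq:params}), the number $E$ of exceptional blocks satisfies
\begin{equation}
\label{eq:tails}
\EE[E\mid\mathcal M]\le B\Lambda^2\sum_{h>r}e^{-h/g}\le B\Lambda^2ge^{-r/g}\le pB/g .
\end{equation}
The tail of any topic has mass at most $1/g$ on the active blocks that are not exceptional. To see this, let $a_1\ge a_2\ge\dots$ be the block masses of the topic, and let $h_1<h_2<\dots$ be the ranks above $r$ of those blocks. At least $i$ of the first $h_i$ blocks are active, so $h_i\ge gi$. Therefore $\sum_ia_{h_i}\le\sum_ia_{gi}\le g^{-1}\sum_ha_h=1/g$.

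Now write $q'\in\conv A'$ as $q^{\rm hd}+q^{\rm tl}$, by splitting each topic into its head and its tail. Let the subscript $j$ denote restriction to block $j$. By subadditivity and Cauchy-Schwarz,
\[
\Af(\nu',q')\le\frac1{\sqrt s}\sum_{j\text{ active}}\Big(\phi_j\sqrt{|q^{\rm hd}_j|}+\sqrt{|q^{\rm tl}_j|}\Big)\le\sqrt{\frac\Phi s}+\sqrt{\frac Es}+\frac1{\sqrt g}.
\]
This holds for all $q'\in\conv A'$ simultaneously.

\medskip\noindent\emph{Step 5: Conclusion.}
By (\ref{eq:heads}), (\ref{eq:tails}) and Markov's inequality, $\Phi+E\le110\,pB/g$ with probability at least $0.9$. So with probability at least $1/2$, this event, the event (\ref{eq:fewmasks}), and $s\ge pB/4$ all hold. In that case $\Af(\nu',q')^2\le3\cdot441/g$. This is at most $e^{-c_0m/2}$ if $m_0$ is large enough. Substituting this bound and (\ref{eq:mass}) into (\ref{eq:chain}) proves (\ref{eq:goal}). The proposition follows from the last inequality in (\ref{eq:params}).
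\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (a), fix a power of two $\ell\ge\ell_0$ so large that $e^{c_0\ell m/4}\ge(3\ell^{30(m+1)})^a$ for all $m\ge1$. Put
\[
T_0=\ell^{30m_0},\qquad m=\max\Big\{m_0,\Big\lfloor\frac{\log\rho}{30\log\ell}\Big\rfloor\Big\}.
\]
Since $\rho\le T$, we have $T\ge\ell^{30m}$. Also $2+\rho\le3\ell^{30(m+1)}$, so Proposition \ref{prop:hard} applies to estimators with $T(2+\rho)^a$ topics. If $\rho\ge T_0$, it gives loss at least $c_1m\ge c\log(1+\rho)$. If $\rho<T_0$, it gives loss at least $c_1\rho/T_0\ge c\log(1+\rho)$. In both cases $|\Omega|^m$ and $C_\ell^m$ are at most $(2+\rho)^C$, with $C$ depending only on $a$.

For (b), take $m=\max\{m_0,\lceil b/c_1\rceil\}$, and let $\ell$ be the largest power of two with $\ell^{30m}\le\rho$. If $\rho$ is large enough in terms of $b$, then $\ell\ge\ell_0$ and $c_0\ell m/4\ge\rho^{1/(60m)}$. Proposition \ref{prop:hard} gives loss at least $c_1m\ge b$.
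\end{proof}

\section{Proof of Theorem \ref{thm:finite}}
\label{sec:proof_finite}
\begin{proof}
We use $n,g,f_t$ from Section \ref{sec:algorithms}, and $C$ denotes absolute constants. Note that $3\le T\le N$. The assumption on $D$ gives $n\ge2$ and $n\ge k/C$. Also $gn\ge L/3$, $g\le T$ and $6^n\le D^{1/4}$.

Fix $(A,F)\in\mathcal F_\kappa$ and any distribution $\nu$ on $\mathcal X$. Set $\theta=F\nu$ and $s_t=\sum_u\nu(u)|f_t(u)|$, so that $\sum_ts_t\le1$. For tokens drawn from $\nu$,
\[
\phi_t:=\EE\,\widehat\phi_t(G)=\frac{\theta_t}{\kappa}\sum_{i=0}^{g-1}(1-s_t)^i\in[-1,1].
\]
The groups and the token $w_L$ are independent given $\nu$, so the score (\ref{eq:score}) has mean
\[
\Psi_{A,F}(\nu)=\kappa\sum_t(1/g+s_t)\,\chi_n(\phi_t)+N^2T^3\|\nu-A\theta\|_2^2 .
\]

\emph{The score bounds the loss.} The inequality $(1-s)^g\le1/(1+gs)$ gives $\sum_{i<g}(1-s)^i\ge1/(1/g+s)$. By (\ref{eq:chi}),
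\[
\theta_t^-\le\kappa(1/g+s_t)\,\chi_n(\phi_t).
\]
Let $\delta=\|\nu-A\theta\|_2$. Then $\nu\le A\theta^++\delta$ at every token, and $|\theta^+|\le1+N\delta+\sum_t\theta_t^-$. Let $\widetilde A$ be the smoothed topics of Algorithm \ref{alg:finite}, and let $q=\widetilde A\theta^+/|\theta^+|$, or any column of $\widetilde A$ if $\theta^+=0$. Since $q\ge(1-1/T)A\theta^+/|\theta^+|+1/(NT)$, with the first term omitted if $\theta^+=0$, at every token
\[
\nu\le\max\Big\{\frac{|\theta^+|}{1-1/T},\,NT\delta\Big\}\,q\le\frac{1+\sum_t\theta_t^-+NT\delta}{1-1/T}\,q .
\]
Moreover, $NT\delta\le1/T+N^2T^3\delta^2$. By Jensen's inequality,
\begin{equation}
\label{eq:certificate}
\Loss(P,\widetilde A)\le\log\frac{1+1/T+\EE_P\Psi_{A,F}(\nu)}{1-1/T}.
\end{equation}

\emph{The true topics have a small score.} Let $A$ be the true topics, with a left inverse $F$ such that $(A,F)\in\mathcal F_\kappa$. Then $\delta=0$ and $\phi_t\in[0,1]$ almost surely. By (\ref{eq:chi}),
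\[
\Psi_{A,F}(\nu)\le\frac{\kappa(T/g+1)}{n^2}\le\frac{6\kappa T}{Ln}\le C\kappa\rho .
\]

\emph{Uniform convergence.} By (\ref{eq:chi}) and $|\widehat\phi_t|\le1$, the score is bounded by $(N\kappa)^CD^{1/4}$. On the compact set $\mathcal F_\kappa$ it is Lipschitz in the entries of $(A,F)$, for the maximum norm, with a constant of the same form. This set has a $1/D$-net of size at most $(C\kappa D)^{2NT}$. By Hoeffding's inequality and a union bound, the expected supremum over $\mathcal F_\kappa$ of the difference between the corpus average of $U_{A,F}$ and $\EE_P\Psi_{A,F}$ is at most
\[
(N\kappa)^CD^{1/4}\sqrt{\log(D)/D}.
\]
This is at most $1/T$ when $D$ exceeds a large enough power of $N\kappa$.

Hence the pair chosen by the algorithm satisfies $\EE\,\EE_P\Psi_{A,F}\le C\kappa\rho+2/T$. Since $k\le L\le T$, we have $1/T\le\rho$. The theorem follows from (\ref{eq:certificate}) and Jensen's inequality.
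\end{proof}

\section{Proof of Proposition \ref{prop:lda}}
\label{sec:proof_lda}
\begin{proof}
Let $G_A$ be the law of a document of length $L$ under LDA with topics $A$ and the uniform prior. Under $G_A$, the law of each token given the earlier ones lies in $\conv A$. By the chain rule,
\begin{equation}
\label{eq:lda_chain}
\Loss(P,A)\le L^{-1}\EE_P\KL(\nu^{\otimes L}\|G_A).
\end{equation}

Consider a sequence of $L$ topic labels with counts $n_1,\dots,n_T$. Under any fixed proportions $\theta$, its probability is at most $\prod_tn_t!/L!$. Under the uniform prior, its probability equals this number divided by $\binom{L+T-1}{L}$. Therefore $(A\theta)^{\otimes L}\le\binom{L+T-1}{L}G_A$ pointwise, for all $A$ and $\theta$.

Let $A^*$ be the true topics mixed with the uniform distribution, with weight $1/D$ on the latter. Then $A^*$ is feasible, and $\nu\le(1-1/D)^{-1}A^*\theta$. So at $A^*$ the right side of (\ref{eq:lda_chain}) is at most $L^{-1}\log\binom{L+T-1}{L}+2/D$.

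Up to a term that does not depend on $A$, the right side of (\ref{eq:lda_chain}) is the expectation of $-L^{-1}\log G_A(w)$. On the feasible set, this function takes values in $[0,\log(ND)]$ and is $ND$-Lipschitz in the entries of $A$, for the maximum norm. Take a net of mesh $1/(ND^2)$ and apply Hoeffding's inequality. The expected uniform deviation of the corpus average from its mean is at most $C\sqrt{NT\log^3(ND)/D}$. Comparing the maximizer of the likelihood with $A^*$ completes the proof.
\end{proof}

\end{document}
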